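# Blend or Mixture: When a Normal diffeomixture must be unimodal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffeomixture relaxes a finite mixture by averaging the locations and scales of its components with random softmax weights. A parameter $\sigma$ moves it from a blend of the components toward a mixture. We ask how large $\sigma$ must be before a second mode can appear. For the exact compound density on $\mathbb R^d$, with Normal logits, Normal components and commuting scale matrices, the answer has order $d^{-1/2}$, with no restriction on the number or placement of the components. There is a single critical point when $\sigma^2\le c_0/d$, where $c_0$ is an absolute constant, and there can be two modes when $\sigma^2>2/(d+1)$. If $d\ge2$ and the scales need not commute, two modes can occur for every $\sigma>0$. The main tool is a radial decay inequality for projections of independent LogNormal variables.

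## 1 Introduction

Given locations $\mu^0,\dots,\mu^M\in\mathbb R^d$ and symmetric positive definite scales $L^0,\dots,L^M$, consider

$$
X=\sum_{m=0}^M Z^m\mu^m+\Big(\sum_{m=0}^M Z^mL^m\Big)V,\qquad
Z^m=\frac{\exp\{\sigma\pi^m+\sigma U^m\}}{\sum_{j=0}^M\exp\{\sigma\pi^j+\sigma U^j\}}. \tag{1}
$$

Here $\sigma>0$, $\pi^m\in\mathbb R$ and $\pi^0=U^0=0$. The variables $U^1,\dots,U^M$ and the coordinates of $V$ are independent standard Normals. Dillon and Langmore [6] introduced this construction, with a quadrature rule for $Z$, as a reparameterizable substitute for a mixture. Their plots show a single blended cloud at small $\sigma$ and separate clusters at large $\sigma$.

For example, take $d=M=1$ and $L^0=L^1$. Then $Z^1$ is logit-normal, and is unimodal for $\sigma^2\le2$ [8]. Adding Normal noise preserves unimodality on the line [7]. So below this value of $\sigma$, no separation of the two components produces a second mode. This suggests a question about what the family can represent: if $\sigma$ is held small, can one recover multimodality by adding components?

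Earlier work does not seem to address this. For finite Normal mixtures, the number of modes is studied in terms of the number of components and their separation [13, 2]; see [10, 12] for recent bounds. The Concrete density is log-convex below a temperature that depends on the number of categories [9], but that statement concerns the weights $Z$ themselves. The closest result that is uniform in $M$ follows from Thorin [16] and Yamazato [17]: scalar linear combinations of independent LogNormals are self-decomposable, hence unimodal. It is one dimensional, and it does not cover the denominator in (1).

We show that, for commuting scales, extra components do not help. The smallest $\sigma$ that permits two modes has order $d^{-1/2}$, so it is set by the dimension of the data. Commuting scales include equal scales, diagonal scales, and all scales when $d=1$.

Log-concavity cannot explain this. For every $\sigma$, the LogNormal law is a weak limit of two-component laws (1), and it is not log-concave. A local limit theorem does not suffice either, since it leaves room for small modes in the tails. We exclude those by an integration by parts weighted with the Stein kernel [15] of the LogNormal. The technique is borrowed from Malliavin calculus [4, 11]. What we add is a pointwise inequality, valid on the whole space, in which $M$ does not appear.

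Our constant $c_0$ is not explicit, and we do not determine whether $2/(d+1)$ is the exact threshold for $\sigma^2$. The main theorem concerns the exact law (1). It passes to quadrature approximations once they have enough points.

Section 2 states the theorem and its consequences. Section 3 constructs bimodal examples. Section 4 studies projections of LogNormals, and section 5 uses them to prove the theorem.

## 2 The Unimodality Threshold

**Definition 2.1** (Normal diffeomixture). The density $p$ of $X$ in (1) is a *Normal diffeomixture*. It has *commuting scales* if $L^mL^j=L^jL^m$ for all $m,j$. A *mode* is a local maximum.

The density $p$ is smooth and positive, and it vanishes at infinity. In particular, it has at least one mode.

**Theorem 2.1** (Unimodality). *There is an absolute constant $c_0>0$ with the following property. Every Normal diffeomixture on $\mathbb R^d$ with commuting scales and $\sigma^2d\le c_0$ has exactly one critical point, and its Hessian there is negative definite.*

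Let $\sigma_*(d)$ be the infimum of the $\sigma$ for which some Normal diffeomixture on $\mathbb R^d$ with commuting scales has more than one mode. Theorem 2.1 and proposition 3.1 give

$$
\frac{c_0}{d}\le\sigma_*(d)^2\le\frac2{d+1}.
$$

**Corollary 2.1** (Equal scales). *Suppose $L^m=L$ for all $m$, and let $d'\geq1$ be an integer with $\sigma^2d'\le c_0$. Then the image of $X$ under any surjective linear map to $\mathbb R^{d'}$ has a density with exactly one critical point. So does $X$ itself, if the locations lie in an affine subspace of dimension $d'$.*

*Proof.* The image $AX$ is a Normal diffeomixture with common scale $(AL^2A^T)^{1/2}$. For the second claim, the density of $L^{-1}X$ is the product of a diffeomixture on $\mathbb R^{d'}$ and a Normal density on the orthogonal complement. ∎

Thus, for large $d$, the bimodal example of proposition 3.1 with $\sigma^2=3/(d+1)$ is unimodal in every projection of dimension at most $c_0d/3$.

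A quadrature scheme in the sense of [6] is a sequence of $N$-point probability measures $\sum_jw_j\delta_{z_j}$ on the simplex that converges weakly to the law of $Z$. It defines the quadrature compound $q_N(x)=\sum_jw_j\,p(x\mid z_j)$.

**Corollary 2.2** (Quadrature compounds). *Fix a diffeomixture satisfying the hypotheses of theorem 2.1, and fix a quadrature scheme. Then $q_N$ has exactly one critical point for all sufficiently large $N$.*

*Proof.* Rotate so that the scales are diagonal. Every critical point of $q_N$ lies in the box $\prod_i[\min_m\mu_i^m,\max_m\mu_i^m]$. By weak convergence and equicontinuity, $q_N\to p$ in $C^2$ on compact sets. For large $N$, all critical points therefore lie in a small ball about the mode of $p$, on which $q_N$ is strictly concave. ∎

## 3 Diffeomixtures with Two Modes

### 3.1 Above the threshold

Past $2/(d+1)$, the valley between two modes can be exponentially deep in $d$.

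**Proposition 3.1.** *Let $\sigma^2>2/(d+1)$, so that*

$$
\gamma:=\max_s\Big\{\log\cosh s-\frac{s^2}{\sigma^2(d+1)}\Big\}>0 .
$$

*There is a Normal diffeomixture on $\mathbb R^d$, with $d+2$ components and a common scale $\delta I$, that has global maxima on both sides of a hyperplane on which $p\le e^{-\gamma d}\max p$.*

*Proof.* Identify $\mathbb R^d$ with the affine hull of the standard basis $e_1,\dots,e_{d+1}$ of $\mathbb R^{d+1}$. Take $\mu^m=e_m$ for $m\ge1$, and let $\mu^0$ be their barycenter. Let $a\perp\mathbf 1$ have $a_1=a_2$ and $a_m=a_1-A$ for $m\ge3$. Set $\sigma\pi^m=a_m+A'$ for $m\geq1$.

As $A'\to\infty$ we have $Z^0\to0$, and $\sum Z^m\mu^m$ converges to a logistic-normal vector [1]. Its density $f$ is continuous and compactly supported. At the point $z_m=e^{u_m}/\sum_je^{u_j}$, where $u\perp\mathbf 1$,

$$
\log f=\text{const}-\frac{|u-a|^2}{2\sigma^2}+(d+1)\log\sum_me^{u_m}.
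$$

Let $u$ maximize this subject to $u_1=u_2$. By symmetry $u$ is a critical point, so $u-a=\sigma^2((d+1)z-\mathbf 1)$. This is bounded, hence $z_1+z_2\to1$ as $A\to\infty$. Moving $u$ by $s(e_1-e_2)$ increases $\log f$ by

$$
-s^2/\sigma^2+(d+1)\log\big(1+(z_1+z_2)(\cosh s-1)\big).
$$

At the $s$ that defines $\gamma$, this tends to $(d+1)\gamma$. For large $A$, the maximum of $f$ on $\{z_1=z_2\}$ is therefore strictly less than $e^{-\gamma d}\max f$.

Taking $\delta$ small and then $A'$ large makes $p$ uniformly close to $f$, so the inequality persists. Finally, $p$ is symmetric under reflection in this hyperplane. ∎

### 3.2 Scales that do not commute

When the scales do not commute, a small change in $Z$ can rotate a thin Normal about a point far from its center. The density then accumulates at that point.

**Proposition 3.2.** *For every $d\ge2$, $\sigma>0$ and $\pi^1\in\mathbb R$, some two-component Normal diffeomixture on $\mathbb R^d$ has at least two modes.*

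*Proof.* Appending independent Normal coordinates reduces the claim to $d=2$. For $0<\delta\le1/2$ take

$$
\mu^0=0,\quad \mu^1=(0,-5\delta),\quad
L^0=\begin{pmatrix}1&0\\0&2\delta^2\end{pmatrix},\quad
L^1=\begin{pmatrix}1&\delta\\\delta&2\delta^2\end{pmatrix}.
$$

Let $f$ be the density of $Z^1$, let $F=\max f$, and let $\phi$ be the standard Normal density. Denote by $p_\delta$ the density of

$$
(X_1,X_2/\delta)=\big(V_1+\delta Z^1V_2,\ Z^1(V_1-5)+2\delta V_2\big).
$$

Given $Z^1=z$, this is an affine function of $V$ with determinant $\delta(2-z^2)\ge\delta$. On the line $x_1=4$ we have $V_2=(x_2+z)/(\delta(2-z^2))$. Cauchy–Schwarz also gives $V_1^2+V_2^2/2\ge16/(1+2\delta^2)\geq32/3$ there. Hence

$$
p_\delta(4,x_2)\le \frac{F\phi(0)^2e^{-16/3}}{\delta}\int_{\mathbb R}e^{-(x_2+z)^2/(16\delta^2)}\,dz<\frac F{100}.
$$

As $\delta\to0$, $p_\delta$ converges weakly to the density $\phi(x_1)|x_1-5|^{-1}f(x_2/(x_1-5))$. This limit reaches $F\phi(0)/5>F/20$ on $x_1=0$, and it is unbounded near $(5,0)$. For small $\delta$, then, $p_\delta$ exceeds $F/100$ somewhere on each side of the line $x_1=4$. It therefore has a mode on each side. ∎

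## 4 Projections of Independent LogNormals

From here on, $c$ and $C$ are positive absolute constants that may change from line to line. Derivatives are measured in operator norm. Assume $\sigma\le1/3$ and set

$$
W_m=e^{\sigma U^m-\sigma^2/2},\qquad \xi_m=(W_m-1)/\sigma,\qquad m=1,\dots,M.
$$

The $\xi_m$ have mean zero. Let $\rho$ be their common density.

**Definition 4.1** (LogNormal projection). Let $v_1,\dots,v_M\in\mathbb R^n$ satisfy $\sum_mv_mv_m^T=I$. The density $h$ of $t=\sum_m\xi_mv_m$ is a *LogNormal projection*.

Note that $|v_m|\le1$, $\sum|v_m|^2=n$, and $|\sum x_mv_m|^2\le\sum x_m^2$.

### 4.1 Integration by parts

Call a smooth function $F(W)$ *tempered* if it and all its derivatives are bounded by polynomials in the $W_m$ and $1/W_m$. Then $F\prod_m\rho(\xi_m)$, extended by zero, is a Schwartz function of $\xi$. Write $[F](t)$ for its integral over the affine subspace $\{\sum\xi_mv_m=t\}$. In particular, $h=[1]$ is Schwartz. Where $h(t)>0$, put $\mathbb E_tF=[F](t)/h(t)$. Where $h(t)=0$, both $[F]$ and $\nabla h$ vanish.

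We use two functions of $w=1+\sigma\xi$:

$$
k(w)=\int_0^1w^{1+s}e^{\sigma^2s(1-s)/2}\,ds,\qquad r(w)=-\frac{\log w+3\sigma^2/2}{w}.
$$

Writing $w=e^{\sigma u-\sigma^2/2}$, we have $\rho=\phi(u)/w$ and $k\rho=\int_0^1\phi(u-\sigma s)\,ds$. Differentiation gives

$$
\partial_\xi(k\rho)=-\xi\rho,\qquad \sigma\,\partial_\xi\rho=r\rho .
$$

Thus $k$ is the Stein kernel of $\rho$. Put $k_m=k(W_m)$, $k_m'=k'(W_m)$ and $\partial_m=\partial/\partial W_m$. Integration over the subspaces turns $\partial_{\xi_m}$ into $v_m\cdot\nabla$. So, for tempered $f_1,\dots,f_M$,

$$
\operatorname{div}\Big[\sum_mk_mf_mv_m\Big]=\Big[\sum_m(\sigma k_m\partial_mf_m-\xi_mf_m)\Big],\qquad [r(W_m)]=\sigma v_m\cdot\nabla h. \tag{2}
$$

We also need three elementary bounds:

$$
k\le2(1+w^2),\qquad (k')^2\le16(1+k),\qquad \max\{1/k,\,1/w\}\le C+4r. \tag{3}
$$

The first two follow from $k\le2\max\{w,w^2\}$ and $0\le k'\le2k/w$. For the third, if $w\le1/2$ then $r\ge|\log w|/(2w)$ and $k\ge w(w-1)/\log w\ge w/(2|\log w|)$. If $w\ge1/2$, all of its terms are bounded.

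### 4.2 Radial decay

Put $\Lambda(t)=\min\{|t|^2,\sigma^{-2}\}$. The following inequality will rule out distant modes.

**Proposition 4.1.** *For every LogNormal projection with $\sigma\le1/3$, there is $a\in\mathbb R^n$ with $|a|\le64\sigma^3\sqrt n$ such that*

$$
(t-a)\cdot\nabla h(t)\le\Big(C\sigma^2n-\frac{\Lambda(t)}{512}\Big)h(t)\qquad\text{for all }t\in\mathbb R^n .
$$

*Proof.* Fix $t$ with $h(t)>0$. Define

$$
T=\sum_mk_mv_mv_m^T,\qquad \|x\|^2=x^TT^{-1}x,\qquad \ell_m=k_m\|v_m\|^2,\qquad J=\sum_m\frac{(k_m'\ell_m)^2}{k_m}.
$$

The entries of $T^{-1}$ are tempered, and $\partial_mT^{-1}=-k_m'T^{-1}v_mv_m^TT^{-1}$. The matrix $P_{mj}=\sqrt{k_mk_j}\,v_m^TT^{-1}v_j$ is an orthogonal projection of rank $n$. Therefore $0\le\ell_m\le1$, $\sum\ell_m=n$, and

$$
\Big\|\sum_mk_mx_mv_m\Big\|^2\le\sum_mk_mx_m^2. \tag{4}
$$

Set $A=\mathbb E_t\|t\|^2$, $B=\mathbb E_tJ$ and $D=A+\sigma^2B$.

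*Step 1: the gradient.* Apply (2) with $f_m=v_m^TT^{-1}e$, where $e$ is a constant vector. Since $\sum k_mf_mv_m=e$, we get

$$
\nabla\log h(t)=-\mathbb E_t\,T^{-1}\Big(t+\sigma\sum_mk_m'\ell_mv_m\Big).
$$

By (4), $\|\sum k'_m\ell_mv_m\|^2\le J$. Hence

$$
t\cdot\nabla\log h\le-\tfrac12A+\tfrac12\sigma^2B=-\tfrac12D+\sigma^2B. \tag{5}
$$

*Step 2: $D\ge\Lambda(t)/256$.* The concern here is that conditioning on $t$ could make $T$ very large, and so make $A$ small. We may assume $t\ne0$. Define constants $\alpha_m=(v_m\cdot t)^2/|t|^2$, which sum to one, and put $Q=\sum\alpha_mW_m^2$. By (3), $\sum\alpha_mk_m\le2(1+Q)$. By Cauchy–Schwarz,

$$
\|t\|^2\ge\frac{|t|^4}{t^TTt}\ge\frac{|t|^2}{2(1+Q)}. \tag{6}
$$

Let $g$ be the gradient of $\frac12\log(1+Q)$ in $W$, so that $g_m=\alpha_mW_m/(1+Q)$. Then

$$
\sum_mk_mg_m^2\le2,\qquad \nabla g\preceq\frac{\operatorname{diag}(\alpha)}{1+Q}.
$$

Put $\bar g=\sum k_mg_mv_m$ and $f_m=g_m-v_m^TT^{-1}\bar g$. Then $\sum k_mf_mv_m=0$, so (2) gives

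$$
\mathbb E_t\sum_m\xi_mf_m=\sigma\,\mathbb E_t\sum_mk_m\partial_mf_m. \tag{7}
$$

With $K=\operatorname{diag}(k_m)$ we have $K^{1/2}f=(I-P)K^{1/2}g$. Thus $\sum k_mf_m^2\le2$, and (4) gives $\|\bar g\|^2\le2$.

For the left side of (7), use $\sum\alpha_mW_m\le(1+Q)/2$:

$$
\sum_m\xi_mf_m=\frac{Q-\sum\alpha_mW_m}{\sigma(1+Q)}-t^TT^{-1}\bar g\ \ge\ \frac1\sigma\Big(\frac12-\frac1{1+Q}\Big)-\sqrt2\,\|t\|.
$$

For the right side, use $\partial_m(T^{-1}\bar g)=T^{-1}\big(k_m'f_mv_m+\sum_jk_j(\partial_mg_j)v_j\big)$:

$$
\sum_mk_m\partial_mf_m=\operatorname{tr}\big((I-P)K^{1/2}(\nabla g)K^{1/2}\big)-\sum_mk_m'\ell_mf_m\ \le\ 2+\sqrt{2J}.
$$

Insert both bounds in (7), and use (6) and $2\sigma^2\le1/4$. This yields

$$
\frac14\le\frac{2A}{|t|^2}+\sigma\sqrt{2A}+\sigma^2\sqrt{2B}\le\frac{2D}{|t|^2}+2\sigma\sqrt D .
$$

One of the last two terms is at least $1/8$, which proves $D\ge\Lambda(t)/256$.

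*Step 3: absorbing $B$.* By (3) and $\ell_m\le1$, we have $J\le16(n+\operatorname{tr}T^{-1})$. For a unit eigenvector $e$ of $T$, Jensen's inequality gives $e^TT^{-1}e\le\sum_m(v_m\cdot e)^2/k_m$. Summing over an eigenbasis gives $\operatorname{tr}T^{-1}\le\sum|v_m|^2/k_m$. Now (2) and (3) imply

$$
\sigma^2B\le C\sigma^2n+a\cdot\nabla\log h,\qquad a:=64\sigma^3\sum_m|v_m|^2v_m .
$$

The vector $a$ does not depend on $t$, and $|a|\le64\sigma^3\sqrt n$. Substituting into (5) and using step 2 completes the proof. ∎

### 4.3 Comparison with a log-concave density

We use the following standard fact. If $\alpha I\preceq\nabla^2\Psi\preceq\alpha'I$ with $\alpha>0$, then minus the logarithm of any orthogonal marginal of $e^{-\Psi}$ obeys the same Hessian bounds. The lower bound is preservation of strong log-concavity ([5], [14, Theorem 3.8]). The upper bound holds because the marginal Hessian is a conditional mean of Hessians minus a covariance matrix.

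**Proposition 4.2.** *For $\sigma$ below an absolute constant, every LogNormal projection satisfies $\|h\|_{C^3}\le C^n$. The same bound holds for the density of $\sum x_m\xi_mv_m$ whenever all $x_m\in[\frac12,1]$. Moreover, there is a smooth density $\tilde h=e^{-\Psi}$ with*

$$
\|h-\tilde h\|_{C^2}\le C^ne^{-c/\sigma^2},\qquad \tfrac12I\preceq\nabla^2\Psi\preceq2I,\qquad |\Psi(0)|+|\nabla\Psi(0)|^2\le Cn .
$$

*Proof.* We replace each $\xi_m$ by a log-concave variable, in the manner of Lindeberg. The function $\psi=-\log\rho$ has

$$
\psi''(\xi)=(1-\log w-3\sigma^2/2)/w^2,
$$

which lies in $[\frac12,2]$ for $|\sigma\xi|\le1/10$. Fix a smooth cutoff $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\psi_1$ agree with $\psi$ near zero and satisfy

$$
\psi_1''=1+\chi(20\sigma\xi)(\psi''-1).
$$

Then $e^{-\psi_1}=\rho$ on $|\xi|\le1/(20\sigma)$. Outside this interval, $1+\xi^2$ has integral at most $Ce^{-c/\sigma^2}$ against either function. Normalizing and centering $e^{-\psi_1}$ therefore gives a mean zero density $\tilde\rho$ with $\int\xi^2|\rho-\tilde\rho|\le Ce^{-c/\sigma^2}$. Consequently the characteristic functions of $\rho$ and $\tilde\rho$ differ at frequency $s$ by at most $Ce^{-c/\sigma^2}s^2$.

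Both densities are at least $c$ on $[-1,1]$, so both characteristic functions have modulus at most $1-c\min\{s^2,1\}$. Their twentieth derivatives are also bounded in $L^1$, uniformly in $\sigma$. Indeed, $|\psi^{(j)}|\le C_j(1+|u|)w^{-j}$ and $|\psi_1^{(j)}|\le C_j(1+|\xi|)$ for $j\ge1$, and these bounds have uniformly bounded moments under the respective laws. So both moduli are also at most $C|s|^{-20}$. Together these estimates bound them by $(1+cs^2)^{-10}$.

Let $\tilde h$ be the corresponding projection of $\tilde\rho^{\otimes M}$, and put

$$
\Pi(\zeta)=\prod_m\big(1+c(v_m\cdot\zeta)^2\big)\ge1+c|\zeta|^2 .
$$

The Fourier transforms of $h$ and $\tilde h$ are bounded by $\Pi^{-10}$. By telescoping, they differ by at most $Ce^{-c/\sigma^2}|\zeta|^2$. Taking a geometric mean, they differ by at most $Ce^{-c/\sigma^2}|\zeta|\,\Pi^{-5}$. The factors $x_m$ only change the constant in $\Pi$. All the norm bounds now follow by Fourier inversion, provided $\int\Pi^{-1}\le C^n$.

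To check this, let $E_m$ be independent standard exponentials and put $\Sigma=\sum E_mv_mv_m^T$. Then $\Pi^{-1}=\mathbb Ee^{-c\zeta^T\Sigma\zeta}$. Jensen's inequality in an eigenbasis gives Ball's inequality $\det\Sigma\ge\prod E_m^{|v_m|^2}$ [3]. Hence

$$
\int\Pi^{-1}\le C^n\prod_m\mathbb E\,E_m^{-|v_m|^2/2}\le C^n\prod_m\big(\mathbb E\,E_m^{-1/2}\big)^{|v_m|^2}\le C^n .
$$

The Hessian bounds on $\Psi$ follow from the fact stated above. Under $\tilde h$ we have $\mathbb Et=0$, $\mathbb E\nabla\Psi=0$ and $\mathbb E\,t\cdot\nabla\Psi=n$. These give $\mathbb E|t|^2\le2n$ and $|\nabla\Psi(0)|\le2\sqrt{2n}$. The normalization $\int e^{-\Psi}=1$ then gives $|\Psi(0)|\le Cn$. ∎

## 5 Proof of the Unimodality Theorem

We show that all critical points lie in one ellipsoid, and then that $\log p$ is strictly concave on it. Throughout, $\sigma^2d\le c_0$, and $c_0$ is chosen after all other constants. We write $\varepsilon$ for any quantity of the form $C^de^{-c/\sigma^2}$. Such a quantity tends to zero with $c_0$, uniformly in $d$.

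### 5.1 Choice of coordinates

Rotate so that every $L^m$ is diagonal. With $W_0=1$, there is a positive probability vector $b$ such that $Z^m=b_mW_m/\sum_jb_jW_j$. Translate and rescale the axes so that $\sum b_m\mu^m=0$ and $\sum b_mL^m=I$. Define positive probability vectors $\lambda_0,\dots,\lambda_d$ by $\lambda_{0m}=b_m$ and $\lambda_{im}=b_mL^m_{ii}$ for $i\geq1$.

The vectors $(\lambda_{im})_{m\ge1}$ and $(b_m\mu_i^m)_{m\ge1}$ span a subspace of $\mathbb R^M$ of dimension $n\le2d+1$. Let the $v_m$ be the rows of a matrix whose columns form an orthonormal basis of this subspace. With $t$ and $h$ as in definition 4.1, there are vectors $\beta_i$ and a matrix $H$ such that

$$
s_i:=\sum_{m=0}^M\lambda_{im}W_m=1+\sigma\beta_i\cdot t,\qquad \sum_{m=0}^Mb_mW_m\mu^m=Ht .
$$

Here $\beta_i=\sum_{m\ge1}\lambda_{im}v_m$, so $|\beta_i|\le1$. Put

$$
y=\frac t{s_0},\qquad R_i=\frac{s_i}{s_0}=1+\sigma(\beta_i-\beta_0)\cdot y,\qquad u_i=R_iV_i\quad(1\le i\le d).
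$$

Then (1) reads $X=Hy+u$. With $\Gamma=(I+HH^T)^{1/2}$, the vector $\Gamma^{-1}X$ is an orthogonal projection of $\theta=(y,u)\in\mathbb R^{n+d}$, written in orthonormal coordinates.

### 5.2 Location of the critical points

**Proposition 5.1.** *There is an absolute constant $C_1$ such that, for $c_0$ small enough, every critical point $x$ of $p$ satisfies $|\Gamma^{-1}x|\le C_1\sqrt d$.*

*Proof.* Jensen's inequality gives $1/s_i\le\sum_m\lambda_{im}/W_m$. By (2) and (3), $h/s_i\le Ch+4\sigma\beta_i\cdot\nabla h$. Set $t^*=a+8\sigma\sum_{i=1}^d\beta_i$. Proposition 4.1 then gives

$$
\operatorname{div}\big((t-t^*)h\big)\le\Big(Cd-c\Lambda(t)-\sum_{i=1}^d\frac2{s_i}\Big)h. \tag{8}
$$

Since $\sigma|t^*|\le C\sigma^2d$, the numbers $s_i^*=s_i(t^*)$ lie in $[\frac12,2]$.

We have $p(x)=\int h(t)\,p(x\mid t)\,dt$, where

$$
p(x\mid t)=\prod_{i=1}^d\frac{s_0}{s_i}\phi(V_i),\qquad V_i=\frac{s_0x_i-(Ht)_i}{s_i}.
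$$

Let $\mathcal D=(t-t^*)\cdot\nabla_t$ and $x^*=s_0^*x-Ht^*$. Then $\mathcal Ds_i=s_i-s_i^*$ and $\mathcal DV_i=(s_i^*V_i-x_i^*)/s_i$. Therefore

$$
\mathcal D\big(s_0\,p(x\mid t)\big)=s_0\,p(x\mid t)\Big(1-\frac{(d+1)s_0^*}{s_0}+\sum_{i=1}^d\frac{s_i^*(1-V_i^2)}{s_i}\Big)-x^*\cdot\nabla_xp(x\mid t). \tag{9}
$$

The divergence of $(t-t^*)\,h\,s_0\,p(x\mid t)$ integrates to zero, because $h$ is Schwartz and $s_i\ge\lambda_{i0}>0$ on its support. Combining this with (8) and (9),

$$
x^*\cdot\nabla p(x)\le\int h\,s_0\,p(x\mid t)\Big(Cd-c\Lambda(t)-\sum_{i=1}^d\frac{V_i^2}{2s_i}\Big)dt .
$$

If $\nabla p(x)=0$, the bracket must be nonnegative at some $t$ with $h(t)>0$. At that $t$ we have $\Lambda(t)\le Cd<\sigma^{-2}$, so $|t|\le C\sqrt d$. It follows that every $s_i$ lies in $[\frac12,2]$, and then that $|V|\le C\sqrt d$. Thus $x=Hy+u$ with $|(y,u)|\le C\sqrt d$, which proves the claim. ∎

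### 5.3 A tail bound

The change of variables from $(t,V)$ to $\theta$ degenerates when $t$ is large or some $s_i$ is small. On $\Omega=\{t: s_0,\dots,s_d>0\}$, we measure this by

$$
\omega(t)=\max\{1+\sigma|t|,\ 1/s_0,\dots,1/s_d\}.
$$

**Proposition 5.2.** *Fix $\eta\in(0,1)$ and $\kappa\ge1$, and allow constants to depend on them. For $c_0$ small enough, every $t\in\Omega$ with $\sigma|t|\ge\eta/4$ satisfies*

$$
|\nabla^jh(t)|\le\varepsilon\,\omega(t)^{-\kappa d},\qquad j=0,1,2 .
$$

*Proof.* Let $\tau=|t-a|$, and note that $|a|\le1$. For $\tau$ above an absolute constant, proposition 4.1 gives

$$
\partial_\tau h\le-\frac{c\tau}{1+\sigma^2\tau^2}\,h
$$

along rays from $a$. Since $h\le C^d$, integration gives $h\le C^d(1+\sigma^2\tau^2)^{-c/\sigma^2}$. Put $\nu=6\kappa d$. For $\sigma|t|\ge\eta/8$ and small $c_0$, we conclude that

$$
h(t)\le\varepsilon\,(1+\sigma|t|)^{-\nu}. \tag{10}
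$$

Next, $s_i\ge\prod_mW_m^{\lambda_{im}}$, so $s_i^{-\nu}h\le[\prod_mW_m^{-\nu\lambda_{im}}]$. Weighting by this product gives total mass at most $e^{\sigma^2\nu^2}\le C^d$. After normalization, it replaces $W_m$ in law by $e^{-\sigma^2\nu\lambda_{im}}W_m$. These factors lie in $[\frac12,1]$, so proposition 4.2, after a translation, gives $h\le C^ds_i^\nu$. Taking a geometric mean with (10) where needed,

$$
h\le C^de^{-3c/\sigma^2}\omega^{-3\kappa d}\qquad\text{on }\Omega\cap\{\sigma|t|\ge\eta/8\}.
$$

Now fix $t$ as in the statement. With the same $c$, consider the ball about $t$ of radius $\delta=e^{-c/\sigma^2}\omega(t)^{-\kappa d}\le1/\omega(t)$. It lies in the set above, and $\omega$ stays within a factor of two of $\omega(t)$ on it. So $h\le C^d\delta^3$ on the ball. Taylor's theorem and $\|h\|_{C^3}\le C^d$ give $|\nabla^jh(t)|\le C^d\delta^{3-j}\le C^d\delta$. ∎

### 5.4 Concavity near the center

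**Proposition 5.3.** *For $c_0$ small enough, $\nabla^2\log p$ is negative definite on the ellipsoid $|\Gamma^{-1}x|\le C_1\sqrt d$.*

*Proof.* Call a smooth function $e^{-F}$ of at most $3d+1$ variables *regular* if

$$
\tfrac14I\preceq\nabla^2F\preceq4I,\qquad c|\theta|^2-Cd\le F(\theta)\le C|\theta|^2+Cd .
$$

These conditions imply $|\nabla F|\le C(|\theta|+\sqrt d)$. They pass to orthogonal marginals by the fact in section 4.3.

The map $y\mapsto t=s_0y$, where $s_0=(1-\sigma\beta_0\cdot y)^{-1}$, has Jacobian $s_0^{n+1}$. So $\theta=(y,u)$ has density

$$
G(\theta)=h(s_0y)\,s_0^{n+1}\prod_{i=1}^d\frac{\phi(u_i/R_i)}{R_i} \tag{11}
$$

where $1-\sigma\beta_0\cdot y$ and all the $R_i$ are positive. Elsewhere $G=0$.

*Step 1: a regular approximation.* For a small $\eta>0$, set

$$
\tilde y=\sigma\chi(\sigma|\theta|/\eta)\,y,\qquad \tilde s_0=(1-\beta_0\cdot\tilde y)^{-1},\qquad \tilde R_i=1+(\beta_i-\beta_0)\cdot\tilde y .
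$$

Define $\tilde G$ on the whole space by (11), with $\tilde h,\tilde s_0,\tilde R_i$ in place of $h,s_0,R_i$.

Each $f\in\{\tilde s_0,1/\tilde R_1,\dots,1/\tilde R_d\}$ equals one outside the ball $|\theta|\le2\eta/\sigma$. It also satisfies

$$
|f-1|\le C\eta,\qquad|\nabla f|\le C\sigma,\qquad|\nabla^2f|\le C\sigma^2/\eta,
$$

with $C$ independent of $\eta$. The map $\Theta(\theta)=(\tilde s_0y,(u_i/\tilde R_i)_i)$ multiplies each coordinate by one such $f$. Hence $|\nabla\Theta-I|\le C\eta$ and $|\nabla^2\Theta|\le C\sigma$, and $\Theta$ is the identity outside the ball.

The function $F_0=-\log(\tilde h\otimes\phi^{\otimes d})$ has Hessian between $\frac12I$ and $2I$. On the ball, $|(\nabla F_0)\circ\Theta|\le C(\sqrt d+\eta/\sigma)$. Also, $-\log\tilde G$ is $F_0\circ\Theta$ plus $n+1+d$ terms of the form $-\log f$. By the chain rule, its Hessian eigenvalues lie within

$$
C\big(\eta+\sigma\sqrt d+\sigma^2d/\eta\big)
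$$

of $[\frac12,2]$. Fix $\eta$ to be a small absolute constant, and then take $c_0$ small, so that this is below $1/4$. At the origin, $-\log\tilde G$ is $O(d)$ and its gradient is $O(\sqrt d+\sigma d)=O(\sqrt d)$. Thus $\tilde G$ is regular.

*Step 2: the error.* We claim that

$$
|\nabla^j(G-\tilde G)(\theta)|\le\varepsilon\,(1+\sigma|\theta|)^{-n-1},\qquad j=0,1,2. \tag{12}
$$

On the domain of (11), write $t=s_0y\in\Omega$ and $V_i=u_i/R_i$. Then

$$
\omega^{-1}\le s_i\le\omega,\qquad \omega^{-2}\le R_i\le\omega^2,\qquad 1+\sigma|\theta|\le\omega^2(1+\sigma|V|).
$$

Differentiating (11) at most twice introduces only factors polynomial in $d$, $\omega$ and $|V|$. Moreover, $(1+\sigma|V|)^{n+1}\le C^de^{|V|^2/8}$. So there is an absolute constant $\kappa$ such that

$$
(1+\sigma|\theta|)^{n+1}|\nabla^jG|\le C^d\,\omega^{(\kappa-1)d}\,e^{-|V|^2/8}\max_{l\le2}|\nabla^lh(t)|. \tag{13}
$$

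At the boundary of the domain, $\omega\to\infty$. By (13) and proposition 5.2, $G$ and its first two derivatives tend to zero there, so $G$ is $C^2$ on the whole space.

If $|\theta|\le\eta/\sigma$, then $\omega\le2$, and $G-\tilde G$ is given by (11) with $h-\tilde h$ in place of $h$. The calculation (13) and proposition 4.2 give (12).

If $|\theta|>\eta/\sigma$, we bound the two terms separately. Regularity gives $|\nabla^j\tilde G|\le C^de^{-c|\theta|^2}$, which is within the bound (12). For $G$ there are two cases.

- If $\sigma|t|\ge\eta/4$, the right side of (13) is at most $\varepsilon$ by proposition 5.2.
- If $\sigma|t|<\eta/4$, then $\omega\le(1-\eta/4)^{-1}$, and $|\theta|>\eta/\sigma$ forces $|V|\ge\eta/(4\sigma)$. The right side of (13) is again at most $\varepsilon$, since $\|h\|_{C^2}\le C^d$.

This proves (12).

*Step 3: taking marginals.* Let $p_1$ be the density of $\Gamma^{-1}X$. It is an orthogonal marginal of $G$, obtained by integrating over $n$ variables. Let $\tilde p$ be the same marginal of $\tilde G$, which is regular. We have

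$$
\int_{\mathbb R^n}(1+\sigma|\zeta|)^{-n-1}d\zeta=\sigma^{-n}\operatorname{vol}\{|\zeta|\le1\}\le\Big(\frac C{\sigma^2n}\Big)^{n/2}.
$$

For any $c>0$, $(c/(\sigma^2n))^{n/2}\le e^{c/(2\sigma^2)}$, so this factor can be absorbed into $\varepsilon$. Hence (12) gives $\|p_1-\tilde p\|_{C^2}\le\varepsilon$.

On the ball of radius $C_1\sqrt d$, regularity gives $\tilde p\ge C^{-d}$ and $|\nabla^j\tilde p|\le C^d$ for $j\le2$. On that ball, therefore,

$$
\nabla^2\log p_1\preceq\nabla^2\log\tilde p+\varepsilon I\preceq-\tfrac18I
$$

once $c_0$ is small enough. Returning to the coordinates of $X$ proves the proposition. ∎

*Proof of theorem 2.1.* The density $p$ attains its maximum, so it has a critical point. By proposition 5.1, all critical points lie in one ellipsoid. By proposition 5.3, $\log p$ has negative definite Hessian throughout this convex set. The critical point is therefore unique, and $\nabla^2p=p\,\nabla^2\log p$ is negative definite there. ∎
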